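\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}

\title{A Short Proof of Eigenvalue Concentration for Discrete Periodic Time-Frequency Limiting Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Limiting a periodic discrete signal to $N$ consecutive samples and to one band of discrete Fourier transform (DFT) frequencies defines an operator whose eigenvalues cluster near $0$ and $1$. Zhu, Karnik, Davenport, Romberg, and Wakin proved that only $O(\log N\log\frac1\eps)$ of them lie in $(\eps,1-\eps)$, and they located this transition. We give a short, self-contained proof of their theorem, with smaller constants. Two explicit polynomials and a dimension count show that the ratio $\lambda/(1-\lambda)$ drops by a factor of at least $16$ every $\lceil\log_3(2N+1)\rceil$ eigenvalues. The trace then fixes where the drop occurs. The same argument applies to contiguous rectangular submatrices of the DFT matrix.
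\end{abstract}

\section{Introduction}

The work of Slepian, Pollak, and Landau turned the question of how well a bandlimited signal can be concentrated in time into an eigenvalue problem. Its solutions are the {\em prolate spheroidal wave functions} in continuous time~\cite{SlepianPollak} and the {\em discrete prolate spheroidal sequences} (DPSSs) in discrete time~\cite{Slepian}. For periodic discrete signals one obtains the {\em periodic} DPSSs (PDPSSs) of Jain and Ranganath~\cite{Jain} and Gr\"unbaum~\cite{Grunbaum}. In each setting, few eigenvalues are far from both $0$ and $1$. In the periodic setting this fact underlies fast algorithms for Fourier extension~\cite{Matthysen}.

For certain square blocks of the discrete Fourier transform (DFT) matrix, Edelman, McCorquodale, and Toledo~\cite{Edelman} bounded the number of squared singular values between $\eps$ and $1-\eps$. Their bound is logarithmic in the block size but grows like $1/\eps$. Zhu, Karnik, Davenport, Romberg, and Wakin~\cite{Zhu} proved a bound of order $\log N\log\frac1\eps$ for the PDPSS eigenvalues, where $N$ is the length of the time window. They show by a series expansion that the periodic prolate matrix is close to a low-rank perturbation of the DPSS matrix. They then invoke the main decomposition theorem of~\cite{FST} for the DPSS matrix, which carries most of the difficulty.

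Later work has concentrated on the nonperiodic problems. Karnik, Romberg, and Davenport~\cite{KRD} bounded the number of DPSS eigenvalues in $(\eps,1-\eps)$ with the sharp leading constant $2/\pi^2$, and Gomez, Huber, and Mayeli~\cite{GHM} extended their method to several bands. This method is the closest to ours. It passes to an off-diagonal block of the bandlimiting projection and derives a displacement equation for that block. It then applies the singular value bound of Beckermann and Townsend~\cite{BT} together with an estimate for Zolotarev numbers. A separate result is used to locate the index at which the eigenvalues cross $\frac12$. In continuous time, Kulikov and Dam Larsen~\cite{KDL} and Azimifard~\cite{Azimifard} split the off-diagonal block by scales and add up Schatten quasi-norms.

In this paper we prove the full theorem of~\cite{Zhu} from Parseval's identity and the spectral theorem for Hermitian matrices. We need no low-rank approximation, displacement equation, or Zolotarev estimate, and no separate result on the crossing of $\frac12$. Instead we multiply one signal by two polynomials, one favoring the time window and the other its complement, and compare the two products. This gives a single inequality between eigenvalues (Lemma~\ref{lem:odds}), which together with the trace yields both the width and the position of the transition. Our leading constant for the width is $2/3$. This improves on the $8/\pi^2$ of~\cite{Zhu}, although it does not reach the constant known for DPSSs.

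Several ingredients are borrowed. Comparing singular values by means of a rational function that is small on one set and large on another is the principle behind~\cite{BT,KRD}. Products with geometrically spaced zeros are familiar from Newman's approximation of $|x|$~\cite{Newman}. The ratio $\lambda/(1-\lambda)$ is the natural variable in Slepian's asymptotics~\cite{Slepian}, and using the trace to count large eigenvalues is classical~\cite{Landau}. We have not found Lemma~\ref{lem:odds}, or the deduction of the theorem from it, in earlier work.

\section{Main Results}

\subsection{Time- and Band-limiting Operators}

We keep the notation of~\cite{Zhu}. Thus $[M]=\{0,\ldots,M-1\}$ and $j=\sqrt{-1}$, and $\log$ is the natural logarithm. Let $M,N,K$ be integers with $1\le N<M$ and $1\le 2K+1<M$, and put $W=\frac{2K+1}{2M}$.

The time-limiting operator $\calT_N$ on $\C^M$ sets to zero all entries with index outside $[N]$. The band-limiting operator $\calB_K$ is the orthogonal projection onto the DFT frequencies $-K,\ldots,K$. Its matrix is
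\begin{align*}
\mB_{M,W}[m,n]&=\frac1M\sum_{r=-K}^{K}e^{j2\pi r(m-n)/M}\\
&=\frac{\sin(2\pi W(m-n))}{M\sin(\pi(m-n)/M)},\quad m,n\in[M],
\end{align*}
with the value $2W$ on the diagonal. On vectors supported in $[N]$, the composition $\calT_N\calB_K\calT_N$ acts as the leading $N\times N$ block $[\mB_{M,W}]_N$. We write
\[
1\ge\lambda_N^{(0)}\ge\lambda_N^{(1)}\ge\cdots\ge\lambda_N^{(N-1)}\ge0
\]
for the eigenvalues of this block. The values $0$ and $1$ can occur, and the proof below allows for them.

\subsection{Eigenvalue Concentration}

The bounds of~\cite{Zhu} are stated in terms of
\begin{align*}
R={}&\left(\frac4{\pi^2}\log(8N)+6\right)\log\frac{16}{\eps}\\
&+2\max\left(\frac{-\log\left(8\pi\left((M/N)^2-1\right)\eps\right)}{\log(M/N)},\,0\right).
\end{align*}
We work with the smaller quantity
\[
R_0=\frac13\log(6N)\log\frac{16}{\eps},
\]
which does not depend on $M$.

\begin{thm}[Spectrum concentration]\label{thm:main}
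Let $M,N,K$ be integers with $1\le N<M$, $K\ge0$, and $W=\frac{2K+1}{2M}<\frac12$. Let $\eps\in(0,\frac12)$. Then for $k\in[N]$,
\begin{equation}\label{eq:main}
\begin{aligned}
\lambda_N^{(k)}&\ge1-\eps&&\text{if }k\le 2NW-R_0,\\
\lambda_N^{(k)}&\le\eps&&\text{if }k\ge 2NW-1+R_0,
\end{aligned}
\end{equation}
and at most $2R_0$ eigenvalues lie in $(\eps,1-\eps)$. In particular,
\begin{equation}\label{eq:zhu}
\begin{gathered}
\lambda_N^{(2\lfloor NW\rfloor-R)}\ge1-\eps,\qquad
\lambda_N^{(2\lfloor NW\rfloor+R+1)}\le\eps,\\
\#\{k:\eps<\lambda_N^{(k)}<1-\eps\}\le2R.
\end{gathered}
\end{equation}
\end{thm}

Statement~\eqref{eq:zhu} is \cite[Theorem~1]{Zhu}. Its two indices need not be integers. We prove it with each index rounded in either direction, whenever the rounded index lies in $[N]$.

The proof also gives a result on the normalized DFT matrix $\mF_M[m,n]=M^{-1/2}e^{-j2\pi mn/M}$, $m,n\in[M]$.

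\begin{cor}\label{cor:dft}
Let $1\le N<M$, $1\le L<M$, and $\eps\in(0,\frac12)$. Let $\sigma^{(0)}\ge\sigma^{(1)}\ge\cdots$ be the singular values of a submatrix of $\mF_M$ formed by $N$ cyclically consecutive rows and $L$ cyclically consecutive columns. Then for $0\le k<\min(N,L)$,
\begin{align*}
\sigma^{(k)}&\ge\sqrt{1-\eps}&&\text{if }k\le NL/M-R_0,\\
\sigma^{(k)}&\le\sqrt{\eps}&&\text{if }k\ge NL/M-1+R_0,
\end{align*}
and at most $2R_0$ singular values lie in $(\sqrt\eps,\sqrt{1-\eps})$.
\end{cor}

When $N=L$ is a proper divisor of $M$, this sharpens \cite[Corollary~1]{Zhu}.

\section{Proof of the Main Results}

\subsection{Supporting Results on Polynomials}

Fix integers $1\le N<M$ and $1\le L<M$. Put $z_n=e^{j2\pi n/M}$, and define $\mG\in\C^{N\times L}$ by
\[
\mG[n,r]=z_n^{\,r}/\sqrt M,\qquad n\in[N],\ r\in[L].
\]
Let $\lambda_0\ge\cdots\ge\lambda_{L-1}$ be the eigenvalues of $\mG^*\mG$, and set $\lambda_\ell=0$ for $\ell\ge L$. Their sum is the trace
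\begin{equation}\label{eq:trace}
\tau:=\sum_{\ell\ge0}\lambda_\ell=\frac{NL}{M}.
\end{equation}

We identify a polynomial $f$ of degree less than $L$ with its coefficient vector in $\C^L$. Its energies inside and outside the time window are
\[
\Ein(f)=\frac1M\sum_{n=0}^{N-1}|f(z_n)|^2,\quad
\Eout(f)=\frac1M\sum_{n=N}^{M-1}|f(z_n)|^2.
\]
We have $\Ein(f)=\|\mG f\|^2$, and Parseval's identity gives $\Ein(f)+\Eout(f)=\|f\|^2$. Hence the {\em concentration}
\[
c(f)=\Ein(f)/\|f\|^2\in[0,1],\qquad f\ne0,
\]
is the Rayleigh quotient of $\mG^*\mG$, and every $\lambda_\ell$ lies in $[0,1]$.

Throughout, let $d=\lceil\log_3(2N+1)\rceil$, so that
\[
2N+1\le3^d\le6N.
\]

\begin{lem}\label{lem:poly}
There are nonzero polynomials $p$ and $q$ of degree at most $d$ such that
\begin{align*}
2|p(z_n)|&\le|q(z_n)|&&\text{for }0\le n<N,\\
2|q(z_n)|&\le|p(z_n)|&&\text{for }N\le n<M.
\end{align*}
\end{lem}

\begin{proof}
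We first map the window into the positive real axis and its complement into the negative one. Let $\theta=\frac{\pi}{2M}$ and
\[
u(z)=e^{j\theta}z-e^{-j\theta},\quad
v(z)=e^{j(2N-1)\theta}-e^{-j(2N-1)\theta}z.
\]
Since $z_n=e^{j4n\theta}$, for $n\in[M]$ we have
\[
x_n:=\frac{v(z_n)}{u(z_n)}=\frac{\sin((2N-2n-1)\theta)}{\sin((2n+1)\theta)}.
\]
Both angles are odd multiples of $\theta$ in $(-\pi,\pi)$. So both sines have modulus at least $\sin\theta$, and $x_n$ is positive for $n<N$ and negative for $n\ge N$. The angles add up to $2N\theta$. Because $|\sin(\alpha\pm\beta)|\le|\sin\alpha|+|\sin\beta|$, the moduli of the two sines differ by at most $|\sin(2N\theta)|\le2N\sin\theta$. The larger is therefore at most $2N+1$ times the smaller, and
\[
3^{-d}\le|x_n|\le3^d.
\]

Now put $a_i=3^{2i+1-d}$ for $i\in[d]$, and define
\[
p=\prod_{i\in[d]}(v-a_iu),\qquad q=\prod_{i\in[d]}(v+a_iu).
\]
Then $q(z_n)\ne0$ for $n<N$, and $p(z_n)\ne0$ for $n\ge N$. The product
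\[
\prod_{i\in[d]}\left|\frac{|x_n|-a_i}{|x_n|+a_i}\right|
\]
equals $|p(z_n)/q(z_n)|$ in the first case and $|q(z_n)/p(z_n)|$ in the second. Each of its factors is at most $1$. The intervals $[a_i/3,3a_i]$ cover $[3^{-d},3^d]$, so one of them contains $|x_n|$, and the corresponding factor is at most $\frac12$.
\end{proof}

The next lemma says that $\lambda_\ell/(1-\lambda_\ell)$ drops by a factor of at least $16$ every $d$ steps. We state it without denominators.

\begin{lem}\label{lem:odds}
For every integer $\ell\ge0$,
\[
16\,\lambda_{\ell+d}\,(1-\lambda_\ell)\le\lambda_\ell\,(1-\lambda_{\ell+d}).
\]
\end{lem}

\begin{proof}
If $\ell+d\ge L$ the left side is zero, so assume $\ell+d<L$. Let $f_0,\ldots,f_{L-1}$ be orthonormal eigenvectors of $\mG^*\mG$ for $\lambda_0,\ldots,\lambda_{L-1}$, and take $p,q$ from Lemma~\ref{lem:poly}. The polynomials $g$ of degree less than $L-d$ form a space of dimension $L-d$. The requirements
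\[
qg\perp f_i\ \ (0\le i<\ell),\qquad pg\perp f_i\ \ (\ell+d<i<L)
\]
are $L-d-1$ homogeneous linear equations, so some $g\ne0$ satisfies them. Then $pg$ and $qg$ are nonzero polynomials, and expanding them in the eigenvectors gives
\begin{equation}\label{eq:rayleigh}
c(qg)\le\lambda_\ell,\qquad c(pg)\ge\lambda_{\ell+d}.
\end{equation}
On the other hand, Lemma~\ref{lem:poly} gives
\[
4\Ein(pg)\le\Ein(qg),\qquad4\Eout(qg)\le\Eout(pg).
\]
Multiplying these two inequalities and dividing by $\|pg\|^2\|qg\|^2$, we obtain
\[
16\,c(pg)\,(1-c(qg))\le c(qg)\,(1-c(pg)).
\]
By~\eqref{eq:rayleigh}, the left side is at least $16\lambda_{\ell+d}(1-\lambda_\ell)$ and the right side is at most $\lambda_\ell(1-\lambda_{\ell+d})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We keep $L$ arbitrary for now. Lemma~\ref{lem:odds} can be rearranged in either of the forms
\begin{align*}
\bigl(1+15(1-\lambda_\ell)\bigr)\lambda_{\ell+d}&\le\lambda_\ell,\\
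(1+15\lambda_{\ell+d})(1-\lambda_\ell)&\le1-\lambda_{\ell+d}.
\end{align*}
By convexity, $16^t\le1+15t$ for $t\in[0,1]$. The products
\[
P_\ell=\prod_{i\in[d]}\lambda_{\ell+i},\qquad
Q_\ell=\prod_{i\in[d]}(1-\lambda_{\ell+i})
\]
change in only one factor when $\ell$ increases by one, so
\[
P_{\ell+1}\le16^{\lambda_\ell-1}P_\ell,\qquad
Q_\ell\le16^{-\lambda_{\ell+d}}Q_{\ell+1}.
\]
We have $P_0\le1$, and $Q_\ell=1$ for $\ell\ge L$. Iterating and using the trace~\eqref{eq:trace}, we find for all $\ell\ge0$ that
\begin{align*}
P_\ell&\le16^{\sum_{i<\ell}(\lambda_i-1)}\le16^{\tau-\ell},\\
Q_\ell&\le16^{-\sum_{i\ge\ell+d}\lambda_i}\le16^{\ell+d-\tau}.
\end{align*}
Since the eigenvalues are nonincreasing, $(1-\lambda_k)^d\le Q_k$ for $k\ge0$, and $\lambda_k^d\le P_{k-d+1}$ for $k\ge d-1$. Taking $d$th roots,
\begin{equation}\label{eq:decay}
1-\lambda_k\le16^{1-(\tau-k)/d},\qquad
\lambda_k\le16^{1-(k+1-\tau)/d}.
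\end{equation}
The second bound also holds for $k<d-1$, where its right side exceeds $1$.

Because $d\le\log(6N)/\log3$ and $\log3\cdot\log16=3.04\ldots>3$, we have $R_0\ge d\log(16/\eps)/\log16$, that is, $16^{1-R_0/d}\le\eps$. So~\eqref{eq:decay} gives, for all integers $k\ge0$,
\begin{equation}\label{eq:general}
\begin{aligned}
\lambda_k&\ge1-\eps&&\text{if }k\le\tau-R_0,\\
\lambda_k&\le\eps&&\text{if }k\ge\tau-1+R_0.
\end{aligned}
\end{equation}
The remaining indices lie in an interval of length $2R_0-1$, and therefore
\begin{equation}\label{eq:count}
\#\{k:\eps<\lambda_k<1-\eps\}\le2R_0.
\end{equation}

Now take $L=2K+1$, so that $\tau=2NW$. For $m,n\in[N]$,
\[
(\mG\mG^*)[m,n]=\frac1M\sum_{r=0}^{2K}\Bigl(\frac{z_m}{z_n}\Bigr)^{r}
=z_m^{K}\,\mB_{M,W}[m,n]\,z_n^{-K}.
\]
Thus $[\mB_{M,W}]_N$ is unitarily similar to $\mG\mG^*$, which has the same nonzero eigenvalues as $\mG^*\mG$. It follows that $\lambda_N^{(k)}=\lambda_k$ for $k\in[N]$. This proves~\eqref{eq:main} and the bound $2R_0$.

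Finally, $4/\pi^2>1/3$ and $6\log(16/\eps)>1$ imply $R\ge R_0+1$. Also $\tau-2<2\lfloor NW\rfloor\le\tau$. After rounding in either direction, the first index in~\eqref{eq:zhu} is therefore at most $\tau-R_0$, and the second is at least $\tau-1+R_0$. Hence~\eqref{eq:zhu} follows from~\eqref{eq:general} and~\eqref{eq:count}. \qed

\subsection{Proof of Corollary~\ref{cor:dft}}

Suppose the rows of the submatrix start at index $s$ and its columns start at index $t$. Its $(n,r)$ entry is
\[
\frac{e^{-j2\pi(s+n)(t+r)/M}}{\sqrt M}
=z_{s+n}^{-t}\;\overline{\mG[n,r]}\;z_s^{-r}.
\]
So the submatrix is the complex conjugate of $\mG$, multiplied on each side by a diagonal unitary matrix. Its singular values are $\sigma^{(k)}=\sqrt{\lambda_k}$. The corollary now follows from~\eqref{eq:general} and~\eqref{eq:count}, which were proved for every $1\le L<M$ with $\tau=NL/M$. \qed

\end{document}
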